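\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Eigenvalue Bounds for Block Diagonal Preconditioning of the Marker-and-Cell Stokes--Darcy System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonsymmetric double saddle-point matrix produced by a Marker-and-Cell (MAC) discretization of the stationary Stokes--Darcy equations on two squares, with a uniform grid and Dirichlet boundary conditions. The preconditioner is the block diagonal matrix of exact Schur complements. Greif and He found four eigenvalues of the preconditioned matrix and lower bounds on their multiplicities. We prove that these bounds are the exact multiplicities. We enclose all other eigenvalues in four thin regions and count the eigenvalues in each. For every meshsize and all values of the physical parameters, the moduli of the eigenvalues lie between $2\cos(3\pi/7)$ and $2\cos(\pi/7)$. On each fixed grid, our enclosure of the real parts is the smallest closed set that is valid for all permeabilities. We then show that $k$ steps of GMRES in a weighted inner product give a relative residual of at most $C\cdot 0.85^k$, where $C$ is an absolute constant.
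\end{abstract}

\vskip0.3cm \noindent{\bf Keywords.}
Stokes--Darcy equations, Marker-and-Cell, nonsymmetric double saddle-point systems, preconditioning, eigenvalue bounds, GMRES

\vskip0.3cm \noindent{\bf AMS.} 65F08, 65F10, 65N06

\section{Introduction}\label{sec:intro}

Many flows take place partly in an open region and partly inside a porous material. Surface water above an aquifer and fluid passing through a filter are typical examples. The Stokes--Darcy equations model such flows by joining two different differential equations along an interface; see the survey \cite{DQ}. The discrete systems are large and indefinite, and their coefficients may range over many orders of magnitude. One therefore looks for preconditioners whose quality depends neither on the mesh nor on the physical parameters.

The Marker-and-Cell (MAC) scheme \cite{HW} is a finite difference method on staggered grids. We work with its extension to the coupled problem by Shiue, Ong and Lai \cite{SOL}, in which the interface conditions are imposed through ghost values. The resulting matrix has double saddle-point form, and its Stokes block is nonsymmetric. Strohbeck and Rybak \cite{SR} study preconditioners for another MAC scheme, whose Stokes block is symmetric.

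For finite element discretizations, block preconditioners are analyzed in \cite{CMX,BB}. Parameter-robust preconditioners that use fractional operators on the interface are constructed in \cite{BKKM}. Chen and Greif \cite{CG} give field-of-values conditions for mesh-independent convergence of GMRES, and apply them to a Stokes--Darcy problem in which the permeability equals the viscosity. For \emph{symmetric} double saddle-point matrices with the usual definiteness properties, the block diagonal Schur complement preconditioner is well understood \cite{SZ,BG,PP}. In particular, Bradley and Greif \cite{BG} show that the preconditioned eigenvalues lie in
\begin{equation}\label{eq:BG}
\Big[-\tfrac{1+\sqrt5}{2},\tfrac{1-\sqrt5}{2}\Big]\cup\Big[2\cos\tfrac{3\pi}{7},\,2\cos\tfrac{\pi}{7}\Big].
\end{equation}

Greif and He \cite[Theorem 4.1]{GH} analyze the same preconditioner for the nonsymmetric MAC matrix, with $n\times n$ cells in each subdomain. They find the eigenvalues $1$, $-1$ and $(-1\pm\sqrt5)/2$, and state multiplicities that account for all but $4n-1$ eigenvalues. Their theorem does not bound the others away from zero or infinity, and for $2n-1$ of them it gives no location at all \cite[Remark 4.1]{GH}. In a later note \cite{GHnote} they explain that their proof gives only lower bounds on the multiplicities, and that equality, which they checked numerically, is hard to prove. The recent paper of Chao and Li \cite[Theorem 2]{CL} quotes the result in this weaker form. Greif \cite{G} studies the effect of approximating the second Schur complement, with complete spectral results in a symmetric setting. The obstacle is more serious than nonsymmetry alone: computations in \cite[Remark 7]{CL} show that the symmetric parts of the Stokes block and of the first Schur complement can be indefinite on fine grids.

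In this work we settle both the question of multiplicity and the question of location. The setting is that of \cite{GH}: square subdomains, a uniform grid, Dirichlet boundary conditions and exact Schur complements. Theorem~\ref{thm:main} gives the exact multiplicities and places the remaining eigenvalues in four thin lenses, whose real parts lie in \eqref{eq:BG}. It needs no restriction on the meshsize or the parameters, and it allows any symmetric positive definite Darcy block. Theorem~\ref{thm:sharp} shows that the bounds on the real parts are sharp on every grid. For constant permeability, Theorem~\ref{thm:cluster} bounds, independently of the mesh, the sum of the distances of the eigenvalues from the four values above. Theorem~\ref{thm:gmres} gives a uniform convergence bound for GMRES in a weighted inner product. The main new tool is Lemma~\ref{lem:sector}, which compares the Stokes form on divergence-free velocities with the energy of a harmonic extension.

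Section~\ref{sec:equations} states the equations. Section~\ref{sec:discretization} sets up the linear system and proves two inequalities for its blocks. The spectrum is analyzed in Section~\ref{sec:prec} and GMRES in Section~\ref{sec:gmres}. Section~\ref{sec:conclusion} concludes, and the Appendix treats a variant of the preconditioner with one sign reversed.

\section{Governing equations}\label{sec:equations}

Let $\Omega_s=(0,\ell)\times(0,\ell)$ be the free-flow region, $\Omega_d=(0,\ell)\times(-\ell,0)$ the porous region, and $\Gamma$ their common side. The Darcy pressure $\phi$, the Stokes velocity $\bm u=(u,v)$ and the Stokes pressure $p$ satisfy
\[
-\kappa\triangle\phi=f^d\quad\text{in }\Omega_d,\qquad
-\nu\triangle\bm u+\nabla p=\bm f^s,\quad \nabla\cdot\bm u=0\quad\text{in }\Omega_s,
\]
with permeability $\kappa>0$ and viscosity $\nu>0$. On $\Gamma$ we impose conservation of mass, balance of normal forces, and the Beavers--Joseph--Saffman condition with coefficient $\alpha\ge0$:
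\begin{equation}\label{eq:interface}
v=-\kappa\frac{\partial\phi}{\partial y},\qquad
p-\phi=2\nu\frac{\partial v}{\partial y},\qquad
\alpha u=\nu\Big(\frac{\partial u}{\partial y}+\frac{\partial v}{\partial x}\Big).
\end{equation}
The values of $\bm u$ on $\partial\Omega_s\setminus\Gamma$ and of $\phi$ on $\partial\Omega_d\setminus\Gamma$ are prescribed. They do not affect the matrix, so we take them to be zero.

\section{Discretization}\label{sec:discretization}

We describe the matrix of \cite{SOL,GH} one grid row at a time. Throughout, $\|\cdot\|$ is the Euclidean norm and $\|x\|_N^2=x^*Nx$ for a positive definite matrix $N$. The order of symmetric matrices is written $\succeq$, and $e\in\mathbb R^n$ is the all-ones vector.

\subsection{Discretization at interior gridpoints}

Each square is divided into $n\times n$ cells of side $h=\ell/n$, where $n\ge2$. For $0\le j\le n-1$, let $u_j\in\mathbb C^{n-1}$ hold the values of $u$ at the points $(ih,(j+\frac12)h)$, $1\le i\le n-1$. Let $v_j,p_j,\phi_j\in\mathbb C^n$ hold the values of $v,p,\phi$ at the abscissas $(i+\frac12)h$, $0\le i\le n-1$, and at the heights $jh$, $(j+\frac12)h$ and $-(j+\frac12)h$, respectively. Thus $v_0$ lies on $\Gamma$. A Dirichlet condition that falls between two gridpoints is imposed on the average of the interior value and a ghost value.

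Let $D\in\mathbb R^{n\times(n-1)}$ have $1$ on its diagonal and $-1$ on its subdiagonal. The negated horizontal second differences are
\[
M_u=D^TD\quad\text{for }u,\qquad M=DD^T+\diag(2,0,\dots,0,2)\quad\text{for }v\text{ and }\phi .
\]
They satisfy
\begin{equation}\label{eq:structure}
M\succ0,\qquad M\succeq DD^T,\qquad M_u\succeq D^TD,\qquad \ker D^T=\operatorname{span}\{e\}.
\end{equation}
The viscous terms are $\nu/h^2$ times
\begin{subequations}
\begin{align}
&M_uu_j+2u_j-u_{j-1}-u_{j+1},&&0\le j\le n-1,\label{eq:urow}\\
&Mv_j+2v_j-v_{j-1}-v_{j+1},&&1\le j\le n-1,\label{eq:vrow}
\end{align}
\end{subequations}
where $u_n=-u_{n-1}$ and $v_n=0$. The Darcy terms are $\kappa/h^2$ times $M\phi_j+2\phi_j-\phi_{j-1}-\phi_{j+1}$, $0\le j\le n-1$, where $\phi_n=-\phi_{n-1}$.

\subsection{Discretization of interface conditions}

With the ghost rows $u_{-1}$ and $\phi_{-1}$, the conditions \eqref{eq:interface} become
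\[
v_0=-\kappa\frac{\phi_{-1}-\phi_0}{h},\qquad
p_0-\phi_0=2\nu\frac{v_1-v_0}{h},\qquad
\alpha\frac{u_0+u_{-1}}{2}=\nu\frac{u_0-u_{-1}-D^Tv_0}{h}.
\]
The first eliminates $\phi_{-1}$. The second, divided by $h$, is the equation for $v_0$. The third eliminates $u_{-1}$ through
\begin{equation}\label{eq:beta}
u_0-u_{-1}=\beta u_0+\gamma D^Tv_0,\qquad
\beta=\frac{2h\alpha}{2\nu+h\alpha}\in[0,2),\qquad\gamma=1-\frac\beta2 .
\end{equation}

\subsection{The linear system}

For the unknowns $(\phi,-\bm u,p)$ the coefficient matrix is
\[
\mathcal K=\begin{pmatrix}A_d&G^T&0\\ G&-A_s&B^T\\0&B&0\end{pmatrix},
\]
with diagonal blocks of orders $n^2$, $2n^2-n$ and $n^2$. We multiply $\mathcal K$ on both sides by
\begin{equation}\label{eq:scaling}
\diag(\nu^{1/2}I,\ h\nu^{-1/2}I,\ \nu^{1/2}I)
\end{equation}
and keep the names of the blocks. The preconditioners below undergo the same congruence, so the preconditioned matrices change only by a similarity. The scaled blocks are as follows.

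\subsubsection*{The matrix $A_d$}
The scheme gives a symmetric positive definite matrix, equal to $\nu\kappa/h^2$ times a matrix that depends only on $n$. We call it the \emph{five-point Darcy matrix}. Unless we refer to it by this name, $A_d$ may be any symmetric positive definite matrix of order $n^2$. This covers, for example, five-point schemes with variable permeability.

\subsubsection*{The matrix $A_s$}
For a velocity vector $y=(u,v)$, the rows of $A_sy$ are \eqref{eq:urow} with the substitution \eqref{eq:beta}, the interface row $2(v_0-v_1)$, and \eqref{eq:vrow}. Define a symmetric positive definite matrix $L$ by $y^*Ly=\mathcal E_1(u)+\mathcal E_2(v)$, where
\begin{align*}
\mathcal E_1(u)&=\sum_{j=0}^{n-1}u_j^*M_uu_j+\sum_{j=1}^{n-1}\|u_j-u_{j-1}\|^2+2\|u_{n-1}\|^2+\beta\|u_0\|^2,\\
\mathcal E_2(v)&=\sum_{j=0}^{n-1}\|v_j-v_{j+1}\|^2+\sum_{j=1}^{n-1}\|v_j\|_M^2 .
\end{align*}
Summation by parts gives, for all $y=(u,v)$ and $\tilde y=(\tilde u,\tilde v)$,
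\begin{equation}\label{eq:As}
\tilde y^*A_sy=\tilde y^*Ly+\tilde v_0^*(v_0-v_1)+\gamma(D\tilde u_0)^*v_0 .
\end{equation}

\subsubsection*{The matrices $G$ and $B$}
Define $J$ and $E$ by $J^Ty=v_0$ and $E^T\phi=\phi_0$. Then
\[
G=-JE^T,\qquad (By)_j=v_j-v_{j+1}-Du_j\quad(0\le j\le n-1).
\]
The vector $B^Tz$ has the entries $-D^Tz_j$ in the rows of $u_j$, the entries $z_0$ in the rows of $v_0$, and the entries $z_j-z_{j-1}$ in the rows of $v_j$, $j\ge1$. Hence $B^T$ is injective, $\dim\ker B=n^2-n$, and
\begin{equation}\label{eq:range}
Jg\in\operatorname{range}(B^T)\iff g\in\operatorname{span}\{e\}.
\end{equation}
In particular, $e^TJ^Ty=0$ for all $y\in\ker B$.

\subsection{Properties of the matrices}\label{sec:properties}

The \emph{harmonic extension} of $w\in\mathbb C^n$ is the vector $v$ with $v_0=w$ for which \eqref{eq:vrow} vanishes. It minimizes $\mathcal E_2$ among all vectors with $v_0=w$. For this $v$ we set $\Lambda w=2(v_0-v_1)$. Summation by parts gives
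\begin{equation}\label{eq:harmonic}
\mathcal E_2(v)=\tfrac12w^*\Lambda w .
\end{equation}
Suppose that $Mw=\mu w$. Define $r\in(0,1)$ by $r+r^{-1}=2+\mu$, and put $\delta=r^{-1}-1$. Then $v_j=s_jw$ and $\Lambda w=2\epsilon w$, where
\[
s_j=\frac{r^j-r^{2n-j}}{1-r^{2n}},\qquad\epsilon=1-s_1 .
\]
These formulas give
\begin{equation}\label{eq:mode}
0\le s_{j+1}\le rs_j\quad(0\le j\le n-1),\qquad \epsilon\ge1-r,\qquad \mu=(1-r)\delta=r\delta^2 .
\end{equation}
Thus $\Lambda$ is symmetric positive definite, and it is diagonal in any eigenbasis of $M$.

\begin{lemma}\label{lem:trace}
Every $u$ satisfies $\|Du_0\|_{\Lambda^{-1}}^2\le\frac12\mathcal E_1(u)$.
\end{lemma}
\begin{proof}
Let $v$ be the harmonic extension of an arbitrary $w$. Since $v_n=0$,
\[
w^*Du_0=\sum_{j=0}^{n-1}(v_j-v_{j+1})^*Du_j-\sum_{j=1}^{n-1}(D^Tv_j)^*(u_j-u_{j-1}).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:structure} and \eqref{eq:harmonic}, we have $|w^*Du_0|^2\le\mathcal E_2(v)\mathcal E_1(u)=\frac12\|w\|_\Lambda^2\,\mathcal E_1(u)$. Take $w=\Lambda^{-1}Du_0$.
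\end{proof}

The next lemma takes the place of symmetry and definiteness of $A_s$. Put
\begin{equation}\label{eq:theta}
\theta=\arcsin\frac{\sqrt\beta}{4}\ \le\ \theta_{\max}=\arcsin\frac{\sqrt2}{4}<0.3614,
\end{equation}
and let $\Sigma_\theta=\{te^{\imath\psi}:t\ge0,\ |\psi|\le\theta\}$. This sector is closed under addition.

\begin{lemma}\label{lem:sector}
For $y=(u,v)\in\ker B$, let $\Phi(y)=y^*A_sy-v_0^*\Lambda v_0$. Then $\Phi(y)\in\Sigma_\theta$, and $\Re\Phi(y)>0$ if $y\ne0$.
\end{lemma}
\begin{proof}
Put $t_j=v_j-v_{j+1}$, which equals $Du_j$. Let $d_j=Mv_j+t_j-t_{j-1}$ be the expression \eqref{eq:vrow}. Since $M\succeq DD^T$, we have $\|x\|\ge\|Dx\|_{M^{-1}}$ for all $x$. Therefore
\begin{align*}
y^*Ly&\ge2\sum_{j=0}^{n-1}\|t_j\|^2+\sum_{j=1}^{n-1}\big(\|v_j\|_M^2+\|t_j-t_{j-1}\|^2_{M^{-1}}\big)+\beta\|t_0\|_{M^{-1}}^2\\
&=\sum_{j=1}^{n-1}\|d_j\|_{M^{-1}}^2+2\Re(v_0^*t_0)+\beta\|t_0\|^2_{M^{-1}},
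\end{align*}
where the equality follows from $\sum_{j=1}^{n-1}v_j^*(t_j-t_{j-1})=\sum_{j=0}^{n-1}\|t_j\|^2-v_0^*t_0$. By \eqref{eq:As},
\[
y^*A_sy=y^*Ly+2\Re(v_0^*t_0)-\tfrac\beta2t_0^*v_0 .
\]
Expand $v_j,t_j,d_j$ in an orthonormal eigenbasis of $M$, and use the same letters for their coefficients along one eigenvector, with eigenvalue $\mu$. Then $\Phi(y)$ is a nonnegative number plus the sum, over the eigenvectors, of
\begin{equation}\label{eq:onemode}
\frac1\mu\sum_{j=1}^{n-1}|d_j|^2+\frac\beta\mu|t_0|^2+4\Re(\bar v_0t_0)-\frac\beta2\bar t_0v_0-2\epsilon|v_0|^2 .
\end{equation}

Write $t_0=\epsilon\eta$ and $v_0=\eta+\xi$. Summing by parts twice, and using that $(s_j)$ is harmonic, we find $\sum_{j=1}^{n-1}s_jd_j=v_1-s_1v_0=\epsilon\xi$. By \eqref{eq:mode} we have $s_j-s_{j+1}\ge\delta s_{j+1}$, so \eqref{eq:harmonic} gives
\[
\epsilon=\sum_{j=0}^{n-1}(s_j-s_{j+1})^2+\mu\sum_{j=1}^{n-1}s_j^2\ge(\delta^2+\mu)\sum_{j=1}^{n-1}s_j^2=(2+\delta)\,\mu\sum_{j=1}^{n-1}s_j^2 .
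\]
By the Cauchy--Schwarz inequality, the first term of \eqref{eq:onemode} is thus at least $\epsilon(2+\delta)|\xi|^2$. The second is at least $\epsilon\beta|\eta|^2/\delta$, by \eqref{eq:mode}. The other three add up to $\epsilon\big((2-\frac\beta2)|\eta|^2-2|\xi|^2-\frac\beta2\bar\eta\xi\big)$. As $\beta\le2$, the quantity \eqref{eq:onemode} is a nonnegative number plus
\begin{equation}\label{eq:rest}
\epsilon\Big(|\eta|^2+N-\frac\beta2\bar\eta\xi\Big),\qquad N=\delta|\xi|^2+\frac\beta\delta|\eta|^2 .
\end{equation}
Since $N\ge2\sqrt\beta\,|\eta\xi|$, we have $|\frac\beta2\bar\eta\xi|\le N\sin\theta$. So \eqref{eq:rest} lies in $\Sigma_\theta$, and its real part is positive unless $\eta=\xi=0$.

It follows that $\Phi(y)\in\Sigma_\theta$, and that $\Re\Phi(y)>0$ whenever $J^Ty\neq0$. If $J^Ty=0$, then $\Phi(y)=y^*Ly$, which is positive for $y\ne0$.
\end{proof}

\section{Block preconditioners}\label{sec:prec}

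The matrix $T=E^TA_d^{-1}E$ is symmetric positive definite of order $n$. The Schur complements and the block diagonal preconditioner of \cite{GH} are
\[
S_1=A_s+GA_d^{-1}G^T=A_s+JTJ^T,\qquad S_2=BS_1^{-1}B^T,\qquad \mathcal M_1=\diag(A_d,S_1,S_2).
\]

Both Schur complements are nonsingular. Indeed, $S_1y=Jg$ says that $v$ is the harmonic extension of $v_0$, that $(\Lambda+T)v_0=g$, and that $u$ solves a positive definite system whose right-hand side is linear in $v_0$. Taking $g=0$ shows that $S_1$ is nonsingular, and we also obtain
\[
X:=J^TS_1^{-1}J=(\Lambda+T)^{-1}.
\]
If $S_2z=0$, then $y=S_1^{-1}B^Tz$ lies in $\ker B$ and satisfies $y^*S_1y=0$. Lemma~\ref{lem:sector} gives $y=0$, and so $z=0$.

\subsection{Reduction to the interface}

We reduce the eigenvalue problem to a matrix polynomial of order $n$ and then study its numerical range. Both devices are classical; see \cite{DQ} for interface reduction and \cite{LR} for numerical ranges of matrix polynomials. Let
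\[
P=S_1^{-1}B^TS_2^{-1}B,\qquad Y=J^T(I-P)S_1^{-1}J .
\]
The matrix $P$ is an oblique projector of rank $n^2$ with kernel $\ker B$. We have $Yg=J^Ty$, where $(y,z)$ is the unique solution of
\begin{equation}\label{eq:stokes}
S_1y+B^Tz=Jg,\qquad By=0 .
\end{equation}
Define $W_\theta=\{\omega\in\mathbb C:(1-\omega)\bar\omega\in\Sigma_\theta\}$. This is a compact subset of the disk $|\omega-\frac12|\le\frac12$.

\begin{lemma}\label{lem:Y}
For $g\ne0$, the number $\omega=g^*Yg/g^*Xg$ lies in $W_\theta\setminus\{1\}$. Moreover, $\ker Y=\ker Y^T=\operatorname{span}\{e\}$.
\end{lemma}
\begin{proof}
Let $y$ be given by \eqref{eq:stokes}, and put $w=Yg$, $w'=Xg-w$ and $\Phi=\Phi(y)$. Then
\[
w^*X^{-1}(w+w')=w^*g=y^*S_1y=w^*X^{-1}w+\Phi,
\]
so $\Phi=w^*X^{-1}w'$. With $a=\|w\|^2_{X^{-1}}$ and $b=\|w'\|^2_{X^{-1}}$, this yields
\[
|\Phi|^2\le ab,\qquad g^*Yg=a+\bar\Phi,\qquad g^*(X-Y)g=b+\Phi .
\]
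By Lemma~\ref{lem:sector},
\[
(g^*Xg)^2(1-\omega)\bar\omega=(b+\Phi)(a+\Phi)=(ab-|\Phi|^2)+(a+b+2\Re\Phi)\,\Phi\in\Sigma_\theta .
\]
If $\omega=1$, then $b=\Re\Phi=0$. This gives $w'=0$ and $y=0$, and so $Xg=0$, a contradiction.

If $Yg=0$, then $\Phi=0$ and hence $y=0$; the converse is clear. By \eqref{eq:stokes} and \eqref{eq:range}, $y=0$ holds exactly when $g\in\operatorname{span}\{e\}$. Thus $Y$ has rank $n-1$. Finally, $e^TYg=e^TJ^Ty=0$ for all $g$.
\end{proof}

Put $\lambda_\pm=(-1\pm\sqrt5)/2$ and
\[
f(\lambda)=(\lambda^2-1)(\lambda^2+\lambda-1),\qquad
F(\lambda)=f(\lambda)T^{-1}-\lambda^2(\lambda+1)X+\lambda Y .
\]
The roots of $f$ are $\pm1$ and $\lambda_\pm$. The polynomial $\det(TF(\lambda))$ is monic of degree $4n$.

\begin{lemma}\label{lem:char}
The characteristic polynomial of $\mathcal M_1^{-1}\mathcal K$ is
\[
(\lambda-1)^{n^2-n}(\lambda+1)^{n^2-2n}(\lambda^2+\lambda-1)^{n^2-n}\det\big(TF(\lambda)\big).
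\]
\end{lemma}
\begin{proof}
It suffices to consider $\lambda$ with $\lambda f(\lambda)\ne0$. With $Q=S_1^{-1}JTJ^T$ we have
\begin{equation}\label{eq:shifted}
\lambda I-\mathcal M_1^{-1}\mathcal K=
\begin{pmatrix}(\lambda-1)I&A_d^{-1}EJ^T&0\\ S_1^{-1}JE^T&(\lambda+1)I-Q&-S_1^{-1}B^T\\0&-S_2^{-1}B&\lambda I\end{pmatrix}.
\end{equation}
Eliminating the first and third blocks leaves $R^{-1}-\frac{\lambda}{\lambda-1}Q$, where
\begin{equation}\label{eq:R}
R=\Big((\lambda+1)I-\frac1\lambda P\Big)^{-1}=\frac{I-P}{\lambda+1}+\frac{\lambda P}{\lambda^2+\lambda-1}.
\end{equation}
By Sylvester's determinant identity, the determinant of \eqref{eq:shifted} is therefore
\[
(\lambda-1)^{n^2}(\lambda+1)^{n^2-n}(\lambda^2+\lambda-1)^{n^2}\det\Big(I_n-\frac{\lambda}{\lambda-1}TJ^TRS_1^{-1}J\Big).
\]
From \eqref{eq:R} and the definitions of $X$ and $Y$,
\begin{equation}\label{eq:FR}
T^{-1}-\frac{\lambda}{\lambda-1}J^TRS_1^{-1}J=\frac{F(\lambda)}{f(\lambda)},
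\end{equation}
and the result follows.
\end{proof}

For $g\neq0$ we have
\begin{equation}\label{eq:chi}
\frac{g^*F(\lambda)g}{g^*T^{-1}g}=\chi(\lambda;q,\omega):=f(\lambda)-q\lambda(\lambda^2+\lambda-\omega),
\end{equation}
where $q=g^*Xg/g^*T^{-1}g\in(0,1)$ and $\omega$ is as in Lemma~\ref{lem:Y}.

\subsection{Spectral analysis}\label{sec:spectral}

The numbers $\zeta_k=2\cos(k\pi/7)$, $k=1,3,5$, are the roots of $\lambda^3-\lambda^2-2\lambda+1$. Define
\begin{align*}
\mathcal I_1&=[\lambda_-,\zeta_5]\approx[-1.6180,-1.2470],&\mathcal I_2&=[-1,-\lambda_+]\approx[-1,-0.6180],\\
\mathcal I_3&=[\zeta_3,\lambda_+]\approx[0.4450,0.6180],&\mathcal I_4&=[1,\zeta_1]\approx[1,1.8019].
\end{align*}
Each of these intervals contains exactly one root of $f$, as an endpoint.

For an interval $\mathcal I=[a,b]$ and a nonreal $\lambda$, let $\Psi_{\mathcal I}(\lambda)\in(0,\pi)$ be the angle that $\mathcal I$ subtends at $\lambda$. For $0\le\vartheta\le\pi/2$, the \emph{lens} $\mathcal L(\mathcal I,\vartheta)$ consists of $\mathcal I$ and the points with $\Psi_{\mathcal I}(\lambda)\ge\pi-\vartheta$. It is the convex set bounded by two circular arcs that meet the real axis at $a$ and $b$ at the angle $\vartheta$. It lies in the ellipse with major axis $\mathcal I$ and minor semiaxis $\frac{b-a}{2}\tan\frac\vartheta2$. We set
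\[
\mathcal L_i=\mathcal L(\mathcal I_i,\,1.02\,\theta),\qquad i=1,\dots,4 .
\]
These four lenses are disjoint.

\begin{lemma}\label{lem:roots}
Let $0\le\theta\le\theta_{\max}$, $q\in[0,1]$ and $\omega\in W_\theta$. Then every root of $\chi(\,\cdot\,;q,\omega)$ lies in $\mathcal L_1\cup\dots\cup\mathcal L_4$.
\end{lemma}
\begin{proof}
We have $\chi=\omega\chi_1+(1-\omega)\chi_0$, where
\begin{equation}\label{eq:chi01}
\chi_1=(\lambda^2+\lambda-1)(\lambda^2-q\lambda-1),\qquad
\chi_0=(\lambda+1)(\lambda^3-q\lambda^2-2\lambda+1)=\chi_1-q\lambda .
\end{equation}
The quadratic formula shows that $\chi_1$ has one root $a_i$ in each $\mathcal I_i$. The cubic factor of $\chi_0$ equals $-q\lambda^2\le0$ at $\lambda_-,\lambda_+,1$, and it equals $(1-q)\lambda^2\ge0$ at $\zeta_5,\zeta_3,\zeta_1$. So $\chi_0$ also has one root $b_i$ in each $\mathcal I_i$. Since $a_1=\lambda_-$, $b_2=-1$, $a_3=\lambda_+$ and $\chi_0(a_4)=-qa_4\le0$, we have
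\begin{equation}\label{eq:order}
a_1\le b_1,\qquad b_2\le a_2,\qquad b_3\le a_3,\qquad a_4\le b_4 .
\end{equation}

Let $\lambda$ be a root of $\chi$ outside the four intervals. Then $\chi_0(\lambda)\chi_1(\lambda)\ne0$, so $\omega\notin\{0,1\}$ and
\begin{equation}\label{eq:product}
\prod_{i=1}^4\frac{\lambda-a_i}{\lambda-b_i}=-\frac{1-\omega}{\omega}\in-\Sigma_\theta .
\end{equation}
For real $\lambda$ all four factors would be positive, so $\lambda$ is not real. After conjugating $\lambda$ and $\omega$ if necessary, we may assume $\Im\lambda>0$. Write $\Psi_i=\Psi_{\mathcal I_i}(\lambda)$. By \eqref{eq:order}, the argument of the $i$th factor lies in $[-\Psi_i,0]$ for $i=1,4$ and in $[0,\Psi_i]$ for $i=2,3$. Hence \eqref{eq:product} forces
\[
\Psi_1+\Psi_4\ge\pi-\theta\qquad\text{or}\qquad\Psi_2+\Psi_3\ge\pi-\theta .
\]

Let $[a,b]$ and $[c,d]$, with $b<c$, be the two intervals concerned, and let $\Psi\ge\Psi'$ be the two angles. Then $\Psi+\Psi'=\pi-\tau$ with $0<\tau\le\theta$. The number $\tau$ is the sum of the positive angles $\psi=\Psi_{[b,c]}(\lambda)$ and $\psi'=\pi-\Psi_{[a,d]}(\lambda)$. The area formula $\sin\Psi_{[a,b]}(\lambda)=(b-a)\Im\lambda/(|\lambda-a||\lambda-b|)$ gives
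\[
\frac{\sin\Psi\,\sin\Psi'}{\sin\psi\,\sin\psi'}=\frac{(b-a)(d-c)}{(c-b)(d-a)}<0.04,
\]
since the cross ratio is $0.0387\ldots$ for $\mathcal I_1,\mathcal I_4$ and $0.0384\ldots$ for $\mathcal I_2,\mathcal I_3$. We have $\sin\psi\sin\psi'\le\sin^2(\tau/2)$. Also $\tau\le(\pi-\tau)/2\le\Psi\le\pi-\tau$, so $\sin\Psi\ge\sin\tau$. Thus $\sin\Psi'\le0.02\tan(\tau/2)$. As $\Psi'\le\pi/2$ and $\tau<0.37$, we get $\Psi'\le\frac\pi2\sin\Psi'\le0.02\,\tau$. Consequently $\Psi\ge\pi-1.02\,\theta$, and $\lambda$ lies in one of the lenses.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\nu>0$ and $\alpha\ge0$, and let $A_d$ be symmetric positive definite. The matrix $\mathcal M_1^{-1}\mathcal K$ has the following eigenvalues, each with algebraic and geometric multiplicity exactly as stated:
\begin{enumerate}[(i)]
\item $1$, with multiplicity $n^2-n$;
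\item $-1$, with multiplicity $(n-1)^2$;
\item $\lambda_+$ and $\lambda_-$, with multiplicity $n^2-n$ each.
\end{enumerate}
Of the other $4n-1$ eigenvalues, counted with algebraic multiplicity, exactly $n$, $n-1$, $n$ and $n$ lie in $\mathcal L_1$, $\mathcal L_2$, $\mathcal L_3$ and $\mathcal L_4$, respectively. In particular, every eigenvalue satisfies
\begin{equation}\label{eq:bounds}
\Re\lambda\in\bigcup_{i=1}^4\mathcal I_i,\qquad
2\cos\frac{3\pi}{7}\le|\lambda|\le2\cos\frac\pi7,\qquad
|\Im\lambda|\le0.053\sqrt{\frac{2h\alpha}{2\nu+h\alpha}}<0.075 .
\end{equation}
\end{theorem}
\begin{proof}
\underline{Location}. Suppose that $F(\lambda)g=0$ with $g\ne0$. By \eqref{eq:chi} and Lemmas~\ref{lem:Y} and~\ref{lem:roots}, $\lambda$ lies in one of the lenses. The same holds for $F_s=(1-s)fT^{-1}+sF$, $0\le s\le1$, because passing from $F$ to $F_s$ replaces $q$ by $sq$ in \eqref{eq:chi}. The roots of the monic polynomial $\det(TF_s)$ depend continuously on $s$, and the lenses are disjoint compact sets. Since $\det(TF_0)=f^n$, each lens contains exactly $n$ roots of $\det F$.

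\medskip\noindent
\underline{Algebraic multiplicities}. For every $g\neq0$, the numbers
\[
\chi(1;q,\omega)=-q(2-\omega),\qquad\chi(\lambda_\pm;q,\omega)=-q\lambda_\pm(1-\omega)
\]
are nonzero by Lemma~\ref{lem:Y}. So $F(1)$ and $F(\lambda_\pm)$ are nonsingular. Next, $F(-1)=-Y$, and by Lemma~\ref{lem:Y} its adjugate is $c\,ee^T$ with $c\ne0$. Since $F'(-1)=2T^{-1}-X+Y$, Jacobi's formula gives
\[
(\det F)'(-1)=c\,e^T(2T^{-1}-X)e .
\]
This is nonzero because $X\prec T^{-1}$. Hence $-1$ is a simple root of $\det F$. Lemma~\ref{lem:char} now gives the algebraic multiplicities in (i)--(iii) and the four counts.

\medskip\noindent
\underline{Geometric multiplicities}. We use the eigenvectors found in \cite{GH}, which can be checked in \eqref{eq:shifted}. For $\lambda=1$ they are $(x,0,0)$ with $E^Tx=0$, a space of dimension $n^2-n$. For $\lambda=-1$ they are $(0,y,0)$ with $By=0$ and $J^Ty=0$. Since $e^TJ^Ty=0$ on $\ker B$, this space has dimension at least $(n^2-n)-(n-1)=(n-1)^2$. For $\lambda=\lambda_\pm$ they are $(0,\lambda S_1^{-1}B^Tz,z)$ with $J^TS_1^{-1}B^Tz=0$, a space of dimension at least $n^2-n$. In each case the dimension reaches the algebraic multiplicity.

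\medskip
Finally, \eqref{eq:bounds} follows from the enclosure of each lens in an ellipse. For the last bound, the longest interval has half-length below $0.401$, so $|\Im\lambda|\le0.401\tan(0.51\arcsin(\sqrt\beta/4))$. The right-hand side is convex in $\sqrt\beta$, vanishes at $\beta=0$, and is below $0.0748<0.053\sqrt2$ at $\beta=2$.
\end{proof}

\begin{remark}
The union of the $\mathcal I_i$ is a proper subset of \eqref{eq:BG}. Thus the real parts obey the bounds of the symmetric theory with no loss. For fixed $\alpha/\nu$ the imaginary parts are $O(h^{1/2})$, uniformly in $A_d$. For $\alpha=0$ the spectrum is real, although $\mathcal K$ and $\mathcal M_1$ are still nonsymmetric.
\end{remark}

\begin{remark}
Apart from their sizes, the proof uses the matrices $D$, $M$ and $M_u$ only through \eqref{eq:structure}. It therefore covers the same scheme on two cubes. There $u_j$ holds both tangential components, and the three matrices are replaced by
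\begin{gather*}
D'=(D\otimes I\quad I\otimes D),\qquad M'=M\otimes I+I\otimes M,\\
M_u'=\diag(D^TD\otimes I+I\otimes M,\ M\otimes I+I\otimes D^TD).
\end{gather*}
We have $M_u'-D'^TD'\succeq Z^TZ$ with $Z=(I\otimes D^T\quad {-D^T}\otimes I)$, and the other conditions in \eqref{eq:structure} are immediate. The multiplicities become $n^3-n^2$ for each of $1,\lambda_+,\lambda_-$, and $2n^3-3n^2+1$ for $-1$. The four counts become $n^2$, $n^2-1$, $n^2$ and $n^2$.
\end{remark}

\subsection{Dependence on the physical parameters}

For an eigenvalue $\lambda\in\mathcal L_i$, let $\lambda^\circ$ denote the root of $f$ in $\mathcal I_i$. The next result determines the total displacement of the spectrum from these four points, up to a factor of ten.

\begin{theorem}\label{thm:cluster}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:cluster}
\tr(TX)\le\sum_\lambda|\lambda-\lambda^\circ|\le10\tr(TX),
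\end{equation}
where the sum runs over the eigenvalues of $\mathcal M_1^{-1}\mathcal K$ with multiplicity. For the five-point Darcy matrix, $\tr(TX)\le0.56\,\ell/\sqrt{\nu\kappa}$. In that case, for every $n$ and every $\varepsilon>0$, at most $5.6\,\ell/(\varepsilon\sqrt{\nu\kappa})$ eigenvalues are at a distance of $\varepsilon$ or more from $\{\pm1,\lambda_\pm\}$.
\end{theorem}
\begin{proof}
Only the $4n$ roots of $\det F$ contribute, and the corresponding numbers $\lambda^\circ$ are the roots of $f^n$. Comparing the coefficients of $\lambda^{4n-1}$ in $\det(TF)$ and $f^n$ gives $\sum(\lambda-\lambda^\circ)=\tr(TX)$. This proves the lower bound. Both polynomials equal $1$ at the origin, so their roots have the same product. With $\Theta(\lambda)=\Re\lambda-\frac34\log|\lambda|$, it follows that
\[
\sum_\lambda\big(\Theta(\lambda)-\Theta(\lambda^\circ)\big)=\tr(TX).
\]
For the upper bound it is enough to show that $\Theta$ grows at a rate of at least $0.1$ along the segment from $\lambda^\circ$ to $\lambda$. This segment lies in $\mathcal L_i$. If $d$ is its unit direction, the rate at a point $\xi$ is $\Re d-\frac34\Re(d/\xi)$. Recall that $1.02\,\theta<0.37$.
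\begin{itemize}
\item For $i=1,4$ we have $|\arg d|\le0.37$ and $|\xi|\ge1$. The rate is at least $\cos0.37-0.75>0.18$.
\item For $i=2$ we have $|\arg d|\le0.37$ and $|\arg(-\xi)|\le0.06$. So $\Re(d/\xi)<0$, and the rate is at least $\cos0.37$.
\item For $i=3$ we have $|\arg(-d)|\le0.37$, $|\arg\xi|\le0.04$ and $|\xi|\le0.619$. The rate is at least $-1+0.75\cos(0.41)/0.619>0.11$.
\end{itemize}

Now let $A_d$ be the five-point Darcy matrix, and let $Mw=\mu w$. The solution of $A_d\phi=Ew$ is $\phi_j=c_jw$, where $c_j$ is a positive multiple of $r^j-r^{2n-1-j}$ and $(1+\mu)c_0-c_1=h^2/(\nu\kappa)$. Thus $Tw=c_0w$. Since $c_1\le rc_0$ and $1+\mu-r=\delta$, we have $c_0\le h^2/(\nu\kappa\delta)$. By \eqref{eq:mode}, the corresponding eigenvalue of $TX$ satisfies
\[
\frac{c_0}{c_0+2\epsilon}\le\frac{1}{1+2\nu\kappa\mu/h^2}.
\]
The eigenvalues of $M$ are $4\sin^2(k\pi/2n)\ge4k^2/n^2$, $1\le k\le n$. Hence
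\[
\tr(TX)\le\int_0^\infty\frac{dk}{1+8\nu\kappa k^2/\ell^2}=\frac{\pi\ell}{2\sqrt{8\nu\kappa}}<\frac{0.56\,\ell}{\sqrt{\nu\kappa}}. \qedhere
\]
\end{proof}

As the permeability varies, the real parts of the eigenvalues sweep out the four intervals. So none of the intervals can be shortened, and both bounds on $|\lambda|$ in \eqref{eq:bounds} are sharp.

\begin{theorem}\label{thm:sharp}
Fix $n\ge2$, $\ell$, $\nu$ and $\alpha$. Let $A_d$ be $\kappa$ times a fixed symmetric positive definite matrix, as is the case for the five-point Darcy matrix. Then every interior point of $\mathcal I_1\cup\dots\cup\mathcal I_4$ is the real part of an eigenvalue of $\mathcal M_1^{-1}\mathcal K$ for some $\kappa>0$.
\end{theorem}
\begin{proof}
Write $T=T_1/\kappa$. Let $m_i(\kappa)$ be the maximum of $|\Re\lambda-\lambda^\circ|$ over the eigenvalues in $\mathcal L_i$. This function is continuous, and by \eqref{eq:cluster} it tends to zero as $\kappa\to\infty$. It suffices to show that it tends to the length of $\mathcal I_i$ as $\kappa\to0$.

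In this limit $X/\kappa\to T_1^{-1}$, so $TX\to I$. Since $|g^*Yg|\le g^*Xg$ for all complex $g$, the matrix $TY$ stays bounded, and so does $TF(\lambda)$ for each fixed $\lambda$. Let $\chi_0,\chi_1$ be given by \eqref{eq:chi01} with $q=1$. From $Ye=0$ we get
\[
TF(\lambda)e\to\chi_0(\lambda)e .
\]
Next, for $\kappa=1$ choose $g_1$ with $w:=Yg_1\neq0$, and let $(y,z)$ solve \eqref{eq:stokes}. For any other $\kappa$, the same pair solves \eqref{eq:stokes} with $g=g_1+(T-T_1)w$, and so $Yg=w$. We have $\kappa g\to T_1w\ne0$ and $TY(\kappa g)=T_1w$. Hence
\[
TF(\lambda)(\kappa g)\to\chi_1(\lambda)T_1w .
\]
It follows that $\det(TF(\lambda_*))\to0$ whenever $\lambda_*$ is a root of $\chi_0$ or $\chi_1$. As $\det(TF)$ is monic of fixed degree, the distance from $\lambda_*$ to the spectrum tends to zero. Taking $\lambda_*=\zeta_5,-\lambda_+,\zeta_3,\zeta_1$ completes the proof.
\end{proof}

\section{GMRES convergence}\label{sec:gmres}

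Eigenvalue bounds alone do not control GMRES for a nonnormal matrix, so we estimate the resolvent. With $H=L+JTJ^T$, define the norms
\[
\|y\|_V^2=\|y\|_H^2+\|v_0-v_1\|_X^2,\qquad
\|(x,y,z)\|_{\mathcal N}^2=\|x\|_{A_d}^2+\|y\|_V^2+\|S_1^{-1}B^Tz\|_V^2 .
\]
Both come from inner products. In a symmetric problem one would take $V=S_1$, and the second formula would give the usual $\mathcal M_1$-norm. Here the term in $v_0-v_1$ is added to control the normal stress term in \eqref{eq:As}.

\begin{lemma}\label{lem:norms}
For all $g$ and $y$, we have $\|S_1^{-1}Jg\|_V\le\sqrt2\,\|g\|_X$ and $\|(I-P)y\|_V\le12\,\|y\|_V$.
\end{lemma}
\begin{proof}
We use $X\preceq\Lambda^{-1}$ throughout. Let $y=S_1^{-1}Jg$, so that $v$ is the harmonic extension of $w=Xg$. Taking $\tilde y=(u,0)$ in \eqref{eq:As} gives $\mathcal E_1(u)=-\gamma(Du_0)^*w$. By Lemma~\ref{lem:trace}, $\mathcal E_1(u)\le\frac12\|w\|_\Lambda^2$. With \eqref{eq:harmonic} we obtain $\|y\|_H^2\le\|w\|^2_{X^{-1}}=\|g\|_X^2$. Also $\|v_0-v_1\|_X^2=\frac14\|\Lambda w\|_X^2\le\frac14\|g\|_X^2$. This proves the first bound.

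The harmonic extension minimizes $\mathcal E_2$, so $\|v_0\|_\Lambda^2\le\|v_0\|^2_{X^{-1}}\le2\|y\|_H^2$ for every $y$. Hence \eqref{eq:As} and Lemma~\ref{lem:trace} give, for all $y$ and $\tilde y$,
\begin{equation}\label{eq:bounded}
|\tilde y^*S_1y|\le\|\tilde y\|_H\big(2\|y\|_H+\sqrt2\,\|v_0-v_1\|_X\big)\le\sqrt6\,\|\tilde y\|_H\|y\|_V .
\end{equation}
Now let $\tilde y=(I-P)y$. This vector lies in $\ker B$, so $\tilde v_0-\tilde v_1=D\tilde u_0$. By Lemma~\ref{lem:sector}, $a:=\Re(\tilde y^*A_s\tilde y)\ge\|\tilde v_0\|_\Lambda^2$. By \eqref{eq:As} and Lemma~\ref{lem:trace},
\[
\|\tilde y\|_L^2\le a+2|\tilde v_0^*D\tilde u_0|\le a+\sqrt{2a}\,\|\tilde y\|_L\le2a+\tfrac12\|\tilde y\|_L^2 .
\]
Thus $\|\tilde y\|_H^2\le4\Re(\tilde y^*S_1\tilde y)$. Since $S_1Py\in\operatorname{range}(B^T)$, we have $\tilde y^*S_1\tilde y=\tilde y^*S_1y$, and \eqref{eq:bounded} gives $\|\tilde y\|_H\le4\sqrt6\,\|y\|_V$. Finally, Lemma~\ref{lem:trace} gives $\|\tilde y\|_V^2\le\frac32\|\tilde y\|_H^2$.
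\end{proof}

The passage from a resolvent bound to a residual bound uses the standard contour integral and Chebyshev polynomials on an ellipse; see \cite{TE,Saad}.

\begin{theorem}\label{thm:gmres}
There is an absolute constant $C$ such that, under the assumptions of Theorem~\ref{thm:main}, the residuals of GMRES applied to $\mathcal M_1^{-1}\mathcal K$ in the $\mathcal N$-inner product satisfy
\[
\|\bm r_k\|_{\mathcal N}\le C\cdot0.85^k\,\|\bm r_0\|_{\mathcal N},\qquad k\ge0 .
\]
\end{theorem}
\begin{proof}
In this proof the lenses and $W_\theta$ are taken with $\theta=\theta_{\max}$. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

\medskip\noindent
\underline{The contour}. Let $\lambda$ be a nonreal point of a lens. Reflecting in the axes, we move it to the first quadrant. The interval $[\zeta_3,\zeta_1]$ contains $-\mathcal I_1$, $-\mathcal I_2$, $\mathcal I_3$ and $\mathcal I_4$, so it subtends an angle of at least $\pi-0.37$ at $\lambda$. For $\mathcal L_4$ we have $\Im\lambda\le0.075$ and $\Re\lambda\ge1$. For the other lenses we have $\Im\lambda\le0.036$ and $\Re\lambda\ge\zeta_3$. In both cases $\arg(\lambda+\zeta_3)\le0.06$. Hence
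\[
\Psi_{[\zeta_3^2,\zeta_1^2]}(\lambda^2)=\Psi_{[\zeta_3,\zeta_1]}(\lambda)+\arg(\lambda+\zeta_1)-\arg(\lambda+\zeta_3)\ge\pi-0.43 .
\]
So the squares of all points of the lenses lie in $\mathcal L([\zeta_3^2,\zeta_1^2],0.43)$. This set lies strictly inside the ellipse with center $c=(\zeta_1^2+\zeta_3^2)/2=1.7225\ldots$ and semiaxes $1.526$ and $0.334$. The origin is outside this ellipse. The preimage $\mathcal C$ of the ellipse under $\lambda\mapsto\lambda^2$ therefore consists of two fixed closed curves, which enclose the lenses and meet neither them nor the origin.

Let $d=(1.526^2-0.334^2)^{1/2}$ and $m=\lfloor k/2\rfloor$, and let $C_m$ be the Chebyshev polynomial of degree $m$. The polynomial $\pi_k(\lambda)=C_m((c-\lambda^2)/d)/C_m(c/d)$ has degree at most $k$ and satisfies $\pi_k(0)=1$. The identity $C_m(\frac12(\xi+\xi^{-1}))=\frac12(\xi^m+\xi^{-m})$ gives
\begin{equation}\label{eq:cheb}
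\max_{\mathcal C}|\pi_k|\le2\Big(\frac{1.526+0.334}{c+\sqrt{c^2-d^2}}\Big)^m\le2\cdot0.72^m\le2\cdot0.85^{k-1}.
\end{equation}

\medskip\noindent
\underline{The resolvent}. By Lemma~\ref{lem:roots}, $\chi$ has no zero on the compact set $\mathcal C\times[0,1]\times W_\theta$, which does not depend on the problem. So \eqref{eq:chi} gives
\begin{equation}\label{eq:lower}
\|g\|_{T^{-1}}^2\lesssim|g^*F(\lambda)g|\qquad\text{for all }g\text{ and all }\lambda\in\mathcal C .
\end{equation}
Fix $\lambda\in\mathcal C$, and suppose that the matrix \eqref{eq:shifted} maps $(x,y,z)$ to a vector $(x',y',z')$ of $\mathcal N$-norm one. Put $w=J^Ty$ and $g=Tw$. The first and third block rows give
\begin{equation}\label{eq:xz}
x=\frac{x'-A_d^{-1}Ew}{\lambda-1},\qquad S_1^{-1}B^Tz=\frac{S_1^{-1}B^Tz'+Py}{\lambda}.
\end{equation}
The second block row then becomes
\begin{equation}\label{eq:y}
y=Rb+\frac{\lambda}{\lambda-1}RS_1^{-1}Jg,\qquad
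b=y'-\frac{S_1^{-1}JE^Tx'}{\lambda-1}+\frac{S_1^{-1}B^Tz'}{\lambda}.
\end{equation}
The matrix $A_d^{-1/2}ET^{-1}E^TA_d^{-1/2}$ is an orthogonal projector, so $\|E^Tx'\|_X\le\|E^Tx'\|_{T^{-1}}\le\|x'\|_{A_d}$. Lemma~\ref{lem:norms} and \eqref{eq:R} now give $\|b\|_V\lesssim1$ and $\|R\|_V\lesssim1$.

Applying $J^T$ to \eqref{eq:y} and using \eqref{eq:FR}, we get $F(\lambda)g=f(\lambda)J^TRb$. By \eqref{eq:lower},
\[
\|g\|_X\le\|g\|_{T^{-1}}\lesssim\|J^TRb\|_T\le\|Rb\|_V\lesssim1 .
\]
Then \eqref{eq:y} and Lemma~\ref{lem:norms} give $\|y\|_V\lesssim1$. Since $\|A_d^{-1}Ew\|_{A_d}=\|g\|_{T^{-1}}$, the formulas \eqref{eq:xz} give $\|(x,y,z)\|_{\mathcal N}\lesssim1$. The resolvent is thus bounded on $\mathcal C$ by an absolute constant.

Cauchy's integral formula and \eqref{eq:cheb} yield
\begin{equation}\label{eq:poly}
\|\pi_k(\mathcal M_1^{-1}\mathcal K)\|_{\mathcal N}\lesssim0.85^k ,
\end{equation}
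and the theorem follows from the minimal residual property of GMRES.
\end{proof}

It follows that restarted GMRES in this inner product also converges at a uniform rate, once the restart length exceeds an absolute constant. Using the Euclidean inner product costs at most a logarithmic term.

\begin{corollary}
Let $\ell=1$, let $A_d$ be the five-point Darcy matrix, and let $0<\varepsilon<1$. Standard GMRES, applied to the unscaled system with $\mathcal M_1$ as a left or right preconditioner, reaches a relative residual of $\varepsilon$ within
\[
O\big(\log(1/\varepsilon)+\log n+|\log\nu|+|\log\kappa|\big)
\]
iterations. The implied constant is absolute.
\end{corollary}
\begin{proof}
Call a matrix \emph{moderate} if its Euclidean norm is at most a fixed power of $\max\{n,\nu^{\pm1},\kappa^{\pm1}\}$. Writing each grid row as a sum of at most $n$ vertical differences and boundary terms shows that $L$, $\Lambda$, $BB^T$ and $h^2(\nu\kappa)^{-1}A_d$ are all $\succeq n^{-2}I$. Hence $A_d^{\pm1}$, $T$, $X$, $H^{\pm1}$, $S_1$ and $(BB^T)^{\pm1}$ are moderate.

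The matrix $S_1$ is block triangular with respect to $(u,v)$. After its interface rows are halved, its diagonal blocks are those of $L+\frac12JTJ^T$. So $S_1^{-1}$ is moderate, and then so are the Gram matrices $V$ and $\mathcal N$ and their inverses. By Lemma~\ref{lem:norms}, $P$ is moderate. The identity $B^TS_2^{-1}B=S_1P$ then shows that $S_2^{-1}$ is moderate. Thus $\mathcal M_1^{\pm1}$ are moderate, as are the scaling \eqref{eq:scaling} and its inverse. Changing to the Euclidean norm, undoing the scaling and passing to $\mathcal K\mathcal M_1^{-1}$ therefore multiply the bound \eqref{eq:poly} by at most a fixed power of $\max\{n,\nu^{\pm1},\kappa^{\pm1}\}$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For the MAC Stokes--Darcy matrix on square subdomains with Dirichlet conditions, and for the block diagonal preconditioner with exact Schur complements, we have reached three conclusions. (i) The multiplicities stated by Greif and He are exact. (ii) The other $4n-1$ eigenvalues lie in four thin lenses, and the bounds on their real parts and moduli are sharp on every grid. (iii) GMRES in a weighted inner product converges at a rate that is independent of the mesh and of all physical parameters.

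We do not claim that the bound on the imaginary parts or the factor $0.85$ is optimal. Our results do not cover the inexact Schur complements used in the computations of \cite{GH,G}. Lemma~\ref{lem:sector} concerns only $A_s$ and $B$, so it is available for the study of those preconditioners as well.

\appendix
\section{A related block preconditioner}

The block diagonal preconditioner $\widehat{\mathcal M}_1$ tested in \cite{GH} approximates
\[
\widetilde{\mathcal M}_1=\diag(A_d,-S_1,S_2).
\]
For this choice of sign, the appendix of \cite{GH} reports that many eigenvalues are complex, without locating them.

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main}, the matrix $\widetilde{\mathcal M}_1^{-1}\mathcal K$ has
\begin{enumerate}[(i)]
\item the eigenvalue $1$, with algebraic multiplicity exactly $2n^2-3n+1$;
\item the eigenvalues $(1\pm\imath\sqrt3)/2$, with algebraic multiplicity exactly $n^2-n$ each.
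\end{enumerate}
Its spectrum lies in a compact subset of the open right half-plane that does not depend on the mesh, the parameters or $A_d$. There are absolute constants $C$ and $\rho<1$ such that GMRES in the $\mathcal N$-inner product satisfies $\|\bm r_k\|_{\mathcal N}\le C\rho^k\|\bm r_0\|_{\mathcal N}$.
\end{theorem}
\begin{proof}
The second block row of \eqref{eq:shifted} becomes $(-S_1^{-1}JE^T,\ (\lambda-1)I+Q,\ S_1^{-1}B^T)$. Eliminating the other two blocks leaves $\tilde R^{-1}+\frac{\lambda}{\lambda-1}Q$, where
\[
\tilde R=\frac{I-P}{\lambda-1}+\frac{\lambda P}{\lambda^2-\lambda+1}.
\]
In place of \eqref{eq:FR} we have $T^{-1}+\frac{\lambda}{\lambda-1}J^T\tilde RS_1^{-1}J=\tilde F/\tilde f$, with
\[
\tilde f=(\lambda-1)^2(\lambda^2-\lambda+1),\qquad \tilde F=\tilde f\,T^{-1}+\lambda^2(\lambda-1)X+\lambda Y .
\]
As in Lemma~\ref{lem:char}, the characteristic polynomial is $(\lambda-1)^{2n^2-3n}(\lambda^2-\lambda+1)^{n^2-n}\det(T\tilde F)$. The scalar polynomial in \eqref{eq:chi} becomes $\tilde\chi=\tilde f+q\lambda(\lambda^2-\lambda+\omega)$.

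At the roots of $\lambda^2-\lambda+1$ we have $\tilde\chi=q\lambda(\omega-1)\neq0$ by Lemma~\ref{lem:Y}, which proves (ii). Also $\tilde F(1)=Y$ and $e^T\tilde F'(1)e=e^TXe>0$. So $1$ is a simple root of $\det\tilde F$ by Jacobi's formula, which proves (i).

Let $q\in[0,1]$ and $|\omega-\frac12|\le\frac12$, and suppose that $\tilde\chi(\imath s)=0$ with $s$ real. Then $s\ne0$, and the imaginary and real parts give
\[
(3-q)s^2=3-q\Re\omega,\qquad s^4-(4-q)s^2+1=qs\Im\omega .
\]
The first equation forces $1\le s^2\le\frac32$. The left-hand side of the second is then at most $s^4-3s^2+1\le-1$, while its right-hand side has modulus less than $1$. So no root lies on the imaginary axis. For $q=0$ all roots are in the open right half-plane, and by continuity the same holds for every $q\in[0,1]$. The set of all these roots, over all such $q$ and $\omega$, is compact and contains the spectrum.

This set lies in a disk $|\lambda-c|<\rho c$ with absolute constants $c>0$ and $\rho<1$. The boundary circle avoids the origin and the roots of $\tilde f$. On this circle, the resolvent estimate in the proof of Theorem~\ref{thm:gmres} applies with $\tilde R,\tilde f,\tilde F,\tilde\chi$ in place of $R,f,F,\chi$. The only other change is that the three terms containing $S_1^{-1}$ in \eqref{eq:y} change sign. The polynomial $(1-\lambda/c)^k$ then gives the residual bound.
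\end{proof}

\end{document}
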